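# Trichotomy of Feature Learning, Unlearning and Relearning: Relaxation Oscillations of Neural Networks with Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer network trained by online stochastic gradient descent (SGD) can align with a teacher's feature and then lose it. Imai, Nishiyama and Imaizumi explained this by a slow flow on a critical manifold and found two outcomes: the feature is kept, or it is lost for good. We ask whether a lost feature can come back, and prove that the same algorithm has a third outcome. In the high-dimensional limit, with a well-specified teacher and a small constant step size, the network learns, unlearns and relearns the feature infinitely often. Its test loss alternates between nearly the Bayes loss and a loss no better, up to a small error, than that of the zero predictor. We locate both boundaries of this regime up to constant factors, and derive scaling laws for the decay of the alignment and for the length of a cycle. In the model studied, (i) label noise causes unlearning without any teacher-student mismatch, and (ii) finite width causes relearning, so that a sufficiently wide network unlearns permanently.

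## 1. Introduction

**Background.** Feature unlearning is the loss, late in training, of an alignment that the first layer acquired earlier. Montanari and Urbani [13] found it in gradient flow on a fixed sample, where it accompanies overfitting. Imai, Nishiyama and Imaizumi [10] showed that it also occurs with fresh batches. They reduced large-batch SGD to an ordinary differential equation (ODE) for the alignment $R$ and the second-layer weight $a$. Under a fast-slow ansatz, they proved that a mismatch between teacher and student can drive $R$ to zero and $a$ to infinity.

**Motivation.** Several critical manifolds in [10] have folds, at which trajectories jump from one branch to another. In other fast-slow systems, such jumps close up into a cycle. This suggests a question: *can SGD relearn a feature that it has unlearned, and can it do so forever?*

The ODE of [10] cannot cycle, because it is a gradient flow of the test loss. However, its derivation discards two small terms, the batch noise and the interaction of each neuron with itself. Both grow with $a$, and $a$ becomes large during unlearning.

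**Approach.** We keep the network, algorithm and initialization of [10]. We let the dimension and batch size diverge, but keep the width $m$ and learning rate $\gamma$ finite. This gives an exact recursion in three variables, which we control for all times. Teacher and student share the activation $h_k+\sqrt\lambda\,h_1$, where $h_k$ is a normalized Hermite polynomial, $k\ge3$, and $\lambda$ is small.

**Results and implications.** For small effective step sizes $\eta=\gamma/m$ in a polynomially wide window, there are three regimes.

| Learning rate | Long-time behavior |
|---|---|
| $1\le\gamma\ll m^{1/k}$ | The teacher is learned, and the loss stays near the Bayes loss. |
| $m^{1/k}\ll\gamma\ll\lambda^{-2/(k-1)}$ | The feature is learned and unlearned infinitely often. |
| $\gamma\gg\lambda^{-2/(k-1)}$ | From a small initial scale, the feature is learned once and then lost forever. |

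Since $\gamma=\eta m$, increasing the width at a fixed effective step size passes through all three regimes.

**Key novelty and approach.** Our contributions are the following.

- *Perpetual relearning.* We prove that the test loss of online SGD can oscillate forever between near-optimal and trivial values. No weight decay, momentum, adaptivity or data reuse is involved. The phenomenon holds for an open set of activation and link functions.
- *A proof without an ansatz.* We work directly with the discrete recursion, and the separation of time scales follows from the estimates.
- *Scaling laws.* The alignment decays like $t^{-1/2}$ for every $k$. We find the leading constant of this law and of the cycle length.

### 1.1. Notation

We write $h_j=H_j/\sqrt{j!}$ for the orthonormal Hermite polynomials. For a function $\phi$ of the state, $\phi^+$ is its value after one step, and $\Delta\phi=\phi^+-\phi$. The relation $u\asymp v$ means that $u/v$ lies between two positive constants.

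## 2. Setup

### 2.1. Online supervised learning

The data and the student are

$$
\boldsymbol x\sim\mathcal N(0,I_d),\qquad y=\sigma_\star\big(\langle \boldsymbol w_\star,\boldsymbol x\rangle/\sqrt d\big)+\varepsilon,\qquad 
f(\boldsymbol x)=\frac1m\sum_{i=1}^m a_i\,\sigma\big(\langle \boldsymbol w_i,\boldsymbol x\rangle/\sqrt d\big).
$$

Here $\boldsymbol w_\star\sim\mathcal N(0,I_d)$, and $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ is independent noise with $\sigma_\varepsilon>0$. Step $t$ draws $n$ fresh samples, forms $\mathcal L_t=\frac1{2n}\sum_s(y_s-f(\boldsymbol x_s))^2$, and updates both layers simultaneously:

$$
\tilde{\boldsymbol w}_i=\boldsymbol w_i-\gamma d\,\nabla_{\boldsymbol w_i}\mathcal L_t,\qquad 
\boldsymbol w_i^+=\sqrt d\,\frac{\tilde{\boldsymbol w}_i}{\|\tilde{\boldsymbol w}_i\|_2},\qquad 
a_i^+=a_i-\gamma\,\partial_{a_i}\mathcal L_t. \tag{1}
$$

### 2.2. Conditions

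**Assumption 1 (Proportional regime).** We have $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$. We put $\alpha=\sigma_\varepsilon^2/\delta$.

**Assumption 2 (Symmetric initialization).** Initially $a_i=\bar a\in(0,1]$, and the $\boldsymbol w_i$ are independent $\mathcal N(0,I_d)$ vectors.

**Assumption 3 (Well-specified activation).** For some $k\ge3$ and $\lambda>0$, we have $\sigma=\sigma_\star=h_k+\sqrt\lambda\,h_1$.

This pair satisfies the standing conditions on the link and activation in [10, Assumptions 3 and 4]. The linear term lets the network leave $R=0$.

**Assumption 4 (Step size).** We have $\gamma\ge1$. For a small number $\omega>0$, the effective step size $\eta=\gamma/m$ satisfies

$$
\lambda/\omega\le\eta\le\lambda^{1-2/k}. \tag{2}
$$

Condition (2) gives $\lambda\le\omega^{k/2}$, so $\lambda$, $\eta$ and $1/m$ are all small. Throughout, $o(1)$ denotes a quantity that vanishes as $\omega\to0$. It does so uniformly in $(\lambda,\gamma,m,\bar a)$ and in time, with $k,\delta,\sigma_\varepsilon$ and all auxiliary constants fixed.

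## 3. Preparation: Reduction to a three-dimensional recursion

### 3.1. Macroscopic variables

Let $u_i=\boldsymbol w_i/\sqrt d$, $u_\star=\boldsymbol w_\star/\sqrt d$ and $\bar u=m^{-1}\sum_i u_i$. The state $(R,V,a)$ describes the limits of $\langle u_i,u_\star\rangle$, $\|\bar u\|^2-\langle\bar u,u_\star\rangle^2$ and $a_i$. Put

$$
P=R^2+V,\qquad W=1-P,\qquad Q=P-\frac{W}{m-1}.
$$

These describe $\|\bar u\|^2$, $\|u_i-\bar u\|^2$ and $\langle u_i,u_j\rangle$ for $i\ne j$.

Let $(z_\star,z_1,\dots,z_m)$ be centered Gaussian with unit variances, $\mathbb E z_\star z_i=R$, and $\mathbb E z_iz_j=Q$ for $i\ne j$. Define

$$
S(R)=\mathbb E\,\sigma_\star(z_\star)\sigma(z_1),\qquad Y(Q)=\mathbb E\,\sigma(z_1)\sigma(z_2),\qquad \bar Y=Y(Q)+\frac{Y(1)-Y(Q)}m,
$$

$$
e=\sigma_\star(z_\star)+\varepsilon-\frac am\sum_j\sigma(z_j),\qquad \bar\sigma'=\frac1m\sum_j\sigma'(z_j).
$$

The coefficients of one step are

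$$
A=1+\eta a\,\mathbb E[e\,\sigma''(z_1)]-\frac{\eta a^2}{m}\big(Y'(1)-Y'(Q)\big),\qquad 
b=\frac{\eta aS'(R)}A,\qquad \beta=\frac{\eta a^2Y'(Q)}A,
$$

$$
\nu_V=\frac{\eta^2a^2}{\delta A^2}\,\mathbb E[e^2\bar\sigma'^2],\qquad 
\nu_W=\frac{\eta^2a^2}{\delta A^2}\,\mathbb E\big[e^2(\sigma'(z_1)-\bar\sigma')^2\big],\qquad \nu=\nu_V+\nu_W .
$$

> **Recursion of macroscopic variables.** Starting from $(R,V,a)=(0,1/m,\bar a)$, set
> $$
> R^+=\frac{(1-\beta)R+b}{\sqrt Z},\qquad V^+=\frac{(1-\beta)^2V+\nu_V}{Z},\qquad a^+=a+\eta\big(S(R)-a\bar Y\big), \tag{3}
> $$
> where $Z=((1-\beta)R+b)^2+(1-\beta)^2V+W+\nu$.

It follows that $W^+=(W+\nu_W)/Z$. The excess risk of a state is

$$
\mathcal E=\mathbb E(e-\varepsilon)^2=\mathbb E\,\sigma_\star(z_\star)^2-2aS(R)+a^2\bar Y. \tag{4}
$$

### 3.2. Validation of the recursion

**Proposition 1.** *Let Assumptions 1 and 2 hold. Let $\sigma,\sigma_\star$ be $C^2$, and polynomially bounded together with their first two derivatives. Fix $m\ge2$, $\gamma$ and $t$, and suppose that $A,Z>0$ during the first $t$ steps of (3). Then the overlaps, second-layer weights and excess risk of (1) at step $t$ converge in probability to those given by (3) and (4).*

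The proof is in Appendix B. The terms of this recursion already appear in [10, Appendix B], where they are truncated at first order in $1/m$. The truncation leads to

$$
\dot R=-\tfrac12(1-R^2)\,\partial_R\mathcal E_\infty,\qquad \dot a=-\tfrac12\,\partial_a\mathcal E_\infty,
$$

where $\mathcal E_\infty$ is (4) with $\bar Y$ replaced by $Y(R^2)$. The risk cannot increase along this ODE.

## 4. Feature relearning as a relaxation oscillation

### 4.1. Learned and unlearned states

The zero predictor has excess risk $1+\lambda$. Fix a small tolerance $\zeta\le1/100$.

**Definition 1.** A state is *learned* if $\mathcal E\le\zeta$. It is *unlearned* if $\mathcal E\ge1-\zeta$ and $|R|\le\zeta$. An orbit shows *perpetual relearning* if it visits both kinds of state infinitely often.

Unlike the definition in [10], this one requires the predictive accuracy to be lost along with the alignment. It does not require $R$ to tend exactly to zero.

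The following scales organize the dynamics:

$$
R_-=\lambda^{1/(k-1)},\qquad R_+=\eta^{1/(2k-2)},\qquad a_\pm=R_\pm^{k-2}/\eta. \tag{5}
$$

### 4.2. Slow flow on the critical manifold

This subsection is heuristic and is not used in the proofs. For small $R$, the recursion is close to

$$
\frac{\Delta R}{\eta}=a\{\lambda+kR^{k-1}(1-aR^k)\}-\mu\eta a^2R,\qquad 
\frac{\Delta a}{\eta}=\lambda R+R^k(1-aR^k)-\frac am,
$$

with $\mu\asymp1$. The last term of the first equation comes from batch noise. The last term of the second comes from self-interaction. The critical manifold $\Delta R=0$ is

$$
a=\frac{\lambda+kR^{k-1}}{kR^{2k-1}+\mu\eta R}.
$$

It has folds at the scales $(R_-,a_-)$ and $(R_+,a_+)$. Beyond $R_+$ lies an attracting learned branch, on which $aR^k\approx1$. Below $R_-$ lies an attracting unlearned branch. The branch between them is repelling.

The slow flow changes direction at $R\asymp\gamma^{-1/2}$. If this point lies on an attracting branch, the orbit settles there. If it lies on the repelling branch, then $a$ grows along the learned branch until the orbit falls off at $a_+$. Next, $a$ shrinks along the unlearned branch until the orbit jumps back at $a_-$.

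## 5. Theoretical grounding

### 5.1. Condition of feature relearning

Note that $\gamma R_+^2=(\gamma^k/m)^{1/(k-1)}$ and $\gamma R_-^2=\gamma\lambda^{2/(k-1)}$.

**Theorem 2 (Trichotomy).** *For every sufficiently small $\zeta>0$ there are constants $c_*,C_*,\omega_*>0$, depending only on $k,\delta,\sigma_\varepsilon,\zeta$, with the following property. Under Assumptions 1–4 with $\omega\le\omega_*$, the recursion (3) has $A,Z>0$ at all times, and:*

1. *(Learning.) If $\gamma R_+^2\le c_*$, then the state is learned at all large times. Moreover,*
$$
\limsup_{t\to\infty}\mathcal E_t\le C_*\gamma^k/m,\qquad \liminf_{t\to\infty}R_t\ge c_*\gamma^{-1/2}.
$$
2. *(Perpetual relearning.) If $\gamma R_+^2\ge C_*$ and $\gamma R_-^2\le c_*$, then there are times $t_1<t_1'<t_2<t_2'<\cdots$ such that the state is learned at each $t_j$, and unlearned with $R<R_-$ at each $t_j'$.*
3. *(Permanent unlearning.) If $\gamma R_-^2\ge C_*$ and $\bar a\le c_*a_-$, then there are times $t_1<t_1'$ such that the state is learned at $t_1$, and unlearned with $R<R_-$ at every $t\ge t_1'$.*

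*In cases 2 and 3, if $a_-\le c_*$, then $R_{t_j}\ge0.97$ at every learning time $t_j$.*

By Proposition 1, in case 2 the algorithm (1) completes any prescribed number of cycles with probability tending to one as $n,d\to\infty$.

The cycles survive perturbation of the activation and the link. For $\phi\in C^2$, put

$$
\|\phi\|_*=\sup_z\,(1+|z|)^{-k-1}\big(|\phi(z)|+|\phi'(z)|+|\phi''(z)|\big).
$$

**Corollary 3 (Robustness).** *Fix parameters as in case 2. Perpetual relearning holds for all $(\sigma,\sigma_\star)$ in a $\|\cdot\|_*$-neighborhood of the pair in Assumption 3. This neighborhood contains bounded smooth functions and misspecified pairs.*

### 5.2. Scaling law of feature relearning

**Theorem 4 (Scaling law).** *In cases 2 and 3, the constants and times can be chosen so that*

$$
t_j'-t_j\asymp\eta^{-2-1/(k-1)}.
$$

*For $t_j\le t\le t_j+c_*\eta^{-2-1/(k-1)}$, the state is learned and*

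$$
R_t^{-2}=(1+O(\zeta))\,\frac{\sigma_\varepsilon^2}{k\delta}\,\eta^2(t-t_j)+O\big(1+a_-^{2/k}\big). \tag{6}
$$

*In case 2, if also $\gamma a_-^2\ge C_*$, then*

$$
t_{j+1}-t_j=(1+o(1))\,\frac{k-2}{2(k-1)}\,\frac{m^2}{\gamma}\,\log\frac{\eta}{\lambda^2}, \tag{7}
$$

*and the state is unlearned for a fraction $1-o(1)$ of each cycle. The constant in $O(\zeta)$ is independent of $\zeta$. The other implicit constants may depend on it.*

For example, take $k=3$, $\gamma=m^{1/2}$ and $\lambda=m^{-5/4}$, with $m$ large. The alignment exceeds $0.97$ infinitely often and falls below $m^{-5/8}$ infinitely often. Each learned episode lasts of order $m^{5/4}$ steps, and each cycle lasts $(\frac12+o(1))\,m^{3/2}\log m$ steps.

## 6. Conclusion

Large-batch SGD admits a third long-time behavior besides feature learning and feature unlearning. Label noise moves the network along a valley of accurate predictors until its alignment collapses. Self-interaction then shrinks the second layer until learning restarts.

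Our results concern activations close to one Hermite polynomial, and they take the dimension to infinity before the number of cycles. We have not determined the constants at the two phase boundaries, or whether the orbit approaches an invariant circle.

## Appendix A. Related works

### A.1. Feature unlearning and time scales

The model and the critical-manifold viewpoint are due to [10], which builds on [13]. Singular perturbations of population gradient flow are studied in [3, 9]. The test loss is monotone in the limiting dynamics of [3, 9, 10]. The alignment exponents in [10] depend on Hermite degrees and are at most $1/3$, whereas (6) has exponent $1/2$.

### A.2. Noise in SGD

Order-parameter equations with a noise term go back to Saad and Solla [15]. Their dependence on width and step size is studied in [1, 17]. Noise followed by normalization shrinks the alignment, an effect that underlies the step-size restrictions of Ben Arous, Gheissari and Jagannath [2].

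Slow noise-driven motion along a set of minimizers is analyzed in [4, 14], and attraction to simpler subnetworks in [5]. The quantity $I$ in Appendix C is an analogue of the layer balance of [7]. That SGD noise moves such conserved quantities is known from [18].

### A.3. Oscillations in training

The closest phenomenon known to us is the periodic destabilization found by Lobacheva et al. [12]. It is caused by weight decay acting on the norm of scale-invariant weights, and it disappears in their experiments when that norm is fixed. Oscillations also arise with adaptive optimizers [16] and at the edge of stability [6]. In our setting the first-layer norms are fixed, and each step moves each $u_i$ by $o(1)$.

The geometry of Section 4.2 is that of a classical relaxation oscillator [11]. We know of no earlier proof that online SGD loses and regains a teacher's feature infinitely often in the high-dimensional limit.

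## Appendix B. Proof of validation of the recursion

At time zero, the Gram matrix of $(u_\star,u_1,\dots,u_m)$ tends to the identity. Suppose that this Gram matrix and the $a_i$ have the stated limits at some step, and condition on the current weights. With $\ell_{si}=(y_s-f(\boldsymbol x_s))\,\sigma'(\langle u_i,\boldsymbol x_s\rangle)$, the update is

$$
\tilde u_i=u_i+\frac{\eta a_i}{n}\sum_s\ell_{si}\boldsymbol x_s .
$$

Let $\Pi$ be the projection onto the span of $u_\star,u_1,\dots,u_m$, whose dimension is at most $m+1$. The vector $n^{-1}\sum_s\ell_{si}\Pi\boldsymbol x_s$ has variance $O(1/n)$. By Gaussian integration by parts, its mean is, up to a vanishing error,

$$
S'(R)u_\star-aY'(Q)\bar u+\Big(\mathbb E[e\sigma''(z_1)]-\frac am\big(Y'(1)-Y'(Q)\big)\Big)u_i .
$$

Let $\xi_i=n^{-1}\sum_s\ell_{si}(I_d-\Pi)\boldsymbol x_s$. The $\ell_{si}$ are independent of the vectors $(I_d-\Pi)\boldsymbol x_s$. Given the $\ell_{si}$, the coordinates of $(\xi_i)_{i\le m}$ in the complement of the span are therefore independent Gaussian vectors with covariance $n^{-2}\sum_s\ell_{si}\ell_{sj}$. The law of large numbers gives

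$$
\langle\xi_i,\xi_j\rangle\to\delta^{-1}\,\mathbb E[e^2\sigma'(z_i)\sigma'(z_j)].
$$

Hence, up to a vector of vanishing norm,

$$
\tilde u_i/A=u_i+bu_\star-\beta\bar u+(\eta a/A)\,\xi_i .
$$

The average of these vectors has component $(1-\beta)R+b$ along $u_\star$. Its orthogonal part has squared norm $(1-\beta)^2V+\nu_V$. Each deviation from the average has squared norm $W+\nu_W$, and by symmetry it is asymptotically orthogonal to the average and to $u_\star$.

Thus $\|\tilde u_i/A\|^2\to Z$, and normalization gives the first two equations of (3). The equation for $a$ follows from the law of large numbers. Finally, the risk is a continuous function of the Gram matrix and the $a_i$. ∎

## Appendix C. Origin of the fast-slow dynamics

From now on, $S(z)=Y(z)=\lambda z+z^k$. Write

$$
X=aR^k,\qquad F=\lambda+kR^{k-1}(1-X),\qquad \hat R=\max(R,R_-),\qquad \rho=\lambda+1/m\le2\eta .
$$

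We use the following consequences of (2) and (5):

$$
\begin{gathered}
a_+=R_+^{-k},\qquad \eta a_+^2=R_+^{-2},\qquad \eta=o(R_+^2),\qquad \lambda=o(\eta),\qquad \lambda\le R_-^2,\\
R_-\le R_+^2,\qquad \eta=o(R_-^{k-3}),\qquad \log(1/\lambda)\le3\log(1/\eta).
\end{gathered} \tag{8}
$$

For a large constant $K$, let $\Omega$ be the set of states with $R\ge0$, $a>0$, $W>0$ and

$$
\begin{gathered}
X\le2,\qquad a^2\le2m,\qquad V\le K\eta,\qquad V\le R^2+K\rho,\\
\Phi:=a^2+R^2-\frac{\lambda V}{K\eta}\le K^2a_+^2 .
\end{gathered} \tag{9}
$$

The initial state lies in $\Omega$, and $a\le2Ka_+$ on $\Omega$.

Generic constants $c_0,C_0$ depend only on $k,\delta,\sigma_\varepsilon$. Generic constants $c,C$, and those in $O(\cdot)$, may also depend on $K$. A subscript $\zeta$ or $\theta$ marks further dependence. The number $\omega_*$ is always chosen last.

### C.1. One-step estimates

**Lemma 5.** *On $\Omega$, we have $A=1+o(1)$, $Z=1+o(1)$, and*

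$$
\eta a=o(1),\qquad \eta a^2R^2\le C,\qquad \eta a^2R^{2k-2}=o(1), \tag{10}
$$

$$
\bar Y=R^{2k}+\frac{1+o(1)}m+O(\eta R^{2k-2})+o(\eta\hat R^2), \tag{11}
$$

$$
\mathcal E=(1-X)^2+\frac{a^2}m+o(1),\qquad \frac{a\,\Delta a}{\eta}=X(1-X)-\frac{a^2}m+o(1), \tag{12}
$$

$$
\Delta R=(1+o(1))\,\eta a(1-R^2)F-\mu\,\eta^2a^2R. \tag{13}
$$

*Here $|\mu|\le C$, and $\mu\ge\alpha$ whenever $R\le r_0$, for a constant $r_0>0$. In particular, $\Delta R=o(\hat R)$. If $R\ge R_-$, then*

$$
\Delta X=\eta\Gamma\Big\{1-X+O\big(\eta R^{2-2k}(R^{k-1}+X)\big)\Big\},\qquad \Gamma\asymp R^{2k-2}(R^2+a^2),\qquad \eta\Gamma=o(1). \tag{14}
$$

*Proof.* We have $a^2R^2=X^{2/k}a^{2-2/k}$ and $a^2R^{2k-2}=X^{2-2/k}a^{2/k}$. Together with $a\le2Ka_+$, this gives (10).

By (9), $|Q-R^2|\le C\min(\eta,R^2+\rho)$. Treating $R^2\ge\rho$ and $R^2<\rho$ separately gives

$$
|Q^j-R^{2j}|\le C(\eta R^{2j-2}+\rho^j),\qquad j=k-1,k. \tag{15}
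$$

Now $\bar Y=\lambda P+Q^k+(1-Q^k)/m$, with $P\le2R^2+K\rho$ and $\rho^2=o(\eta R_-^2+1/m)$. This gives (11). Substituting into (3) and (4) gives (12), and also

$$
\Delta a=\eta\{R^k(1-X)+O(\eta R+\eta a)\}. \tag{16}
$$

The expectation $\mathbb E[e\sigma''(z_1)]$ equals $\sqrt{6\lambda}\,(R-aP)$ if $k=3$, and vanishes otherwise. Hence

$$
|A-1|\le C\eta\sqrt\lambda\,(aR+a^2P)+C\eta a^2/m=o(1). \tag{17}
$$

We next bound the noise. Gaussian hypercontractivity states that $\mathbb E\psi^4\le9^k(\mathbb E\psi^2)^2$ for every polynomial $\psi$ of degree at most $k$ in a Gaussian vector [8, Chapter 5]. By Cauchy–Schwarz, $\mathbb E[(e-\varepsilon)^2\psi^2]\le9^k\mathcal E\,\mathbb E\psi^2$. Therefore

$$
\nu_V=\alpha_V\eta^2a^2\Big(\lambda+kQ^{k-1}+\frac{k(1-Q^{k-1})}m\Big),\qquad 
\nu_W=\alpha_W\eta^2a^2\,kW\sum_{i=0}^{k-2}Q^i, \tag{18}
$$

with $A^2\alpha_V,\,A^2\alpha_W\in[\alpha,\ \alpha+9^k\mathcal E/\delta]$. The two factors after $\eta^2a^2$ are $\mathbb E\bar\sigma'^2\ge\lambda$ and $\mathbb E(\sigma'(z_1)-\bar\sigma')^2$, and they sum to $k+\lambda$. Since $\mathcal E\le4$,

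$$
(k\alpha-o(1))\,\eta^2a^2\le\nu\le C_0\eta^2a^2 .
$$

Put $p=b-\beta R$. By (15),

$$
Ap=\eta aF+\eta^2a^2R\,\big(O(R^2)+o(1)\big),\qquad |\beta|\le C\eta a^2(R^{2k-2}+\rho)=o(1). \tag{19}
$$

We have $R^+=(R+p)/\sqrt Z$ and $Z=(R+p)^2+1-R^2+\nu-\beta(2-\beta)V$. The map $q\mapsto(R+q)/\sqrt{(R+q)^2+1-R^2}$ has derivative $(1-R^2)(1+o(1))$ between $0$ and $p$. Thus

$$
\Delta R=(1+o(1))(1-R^2)\,p-\tfrac12(1+o(1))\,R\,\big(\nu-\beta(2-\beta)V\big).
$$

This is (13), with $\mu=\nu/(2\eta^2a^2)+O(R^2)+o(1)$. The lower bound on $\mu$ follows from $k\ge3$.

For $R\ge R_-$, insert (13) and (16) into $\Delta X=(R^+)^k\Delta a+a\,\Delta(R^k)$. The coefficient of $\eta(1-X)$ is

$$
\Gamma=(1+o(1))\big(R^{2k}+k^2a^2R^{2k-2}(1-R^2)\big).
$$

It has the stated order because $a\le C$ when $R^2\ge1/2$. The remaining terms are $\eta^2O(R^{k+1}+aR^k+a^2R^{k-1}+a^3R^k)$, which is $O\big(\eta^2(R^2+a^2)(R^{k-1}+X)\big)$. ∎

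### C.2. An invariant region

**Lemma 6.** *If $K$ is large enough, then (3) maps $\Omega$ into itself. After one step, $R>0$ and all inequalities in (9) are strict.*

*Proof.* Positivity of $R^+,a^+,W^+$ follows from $b>0$, $\beta<1$ and $\bar Y\le2$. Also $a^+\le a+2\eta$.

*The bounds on $a^2/m$ and $X$.* By (12), $a$ decreases if $a^2\ge m$ or $X\ge3/2$. In particular, $(a^+)^2<2m$. We always have

$$
X^+\le(1+o(1))(a+2\eta)\hat R^k\le X+o(1).
$$

If $X\ge3/2$, then $R\ge cR_+$ and so $F<0$. For $R\le r_0$, both $R$ and $a$ then decrease. For $R>r_0$, (14) shows that $X$ decreases. Hence $X^+<2$.

*The bounds on $V$.* Put

$$
\Lambda=Z-(1-\beta)^2=\beta(2-\beta)W+2(1-\beta)bR+b^2+\nu .
$$

By (15), $Q^{k-1}\ge R^{2k-2}/2-o(\eta)$, so the first term is at least $\eta a^2(R^{2k-2}W-o(\eta))$. The second is at least $2\eta aR^k\ge\eta a^2R^{2k}$. Since $W+R^2\ge1/2$,

$$
\Lambda\ge c_0\eta a^2(R^{2k-2}+\eta).
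$$

From $|Q|\le2R^2+C\rho$ we get $|Q|^{k-1}\le C_0R^{2k-2}+o(\rho)$. Hence $\nu_V\le C_0\eta^2a^2(R^{2k-2}+\rho)$. Using also $\eta^2a^2R^{2k-2}=o(bR)$, we obtain

$$
ZV^+\le(1-\beta)^2V+C_0\eta\Lambda,\qquad 
Z\big(V^+-(R^+)^2\big)\le(1-\beta)^2(V-R^2)+C_0\rho\Lambda .
$$

Since $Z=(1-\beta)^2+\Lambda$, both bounds on $V$ are strictly preserved when $K>C_0$.

*The bound on $\Phi$.* This is immediate if $a\le Ka_+/2$. Otherwise, $R\le R_+$ and $R^{k-2}\le2\eta a/K$. Put $q=\alpha\eta^2a^2/2$. For large $K$, (13) gives $R^+\le(1-q)R+2\eta a\lambda$. By convexity,

$$
\Delta(R^2)\le-qR^2+C_0\lambda^2 .
$$

Since $\bar Y\ge\lambda V$, for large $K$ we also have

$$
\Delta(a^2)\le3\eta a(\lambda R+R^k)-\eta a^2\lambda V\le qR^2+C_0\lambda^2-\eta a^2\lambda V .
$$

In this range, each term of $\Lambda$ is at most $C_0\eta^2a^2$. By (18),

$$
\Delta V=(\nu_V-\Lambda V)/Z\ge\eta^2a^2(\alpha\lambda/2-C_0V).
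$$

For $K\ge C_0$, these estimates give $\Delta\Phi\le C_0\lambda^2-\alpha\eta a^2\lambda^2/(2K)$. This is negative because $\eta a^2\ge R_+^{-2}\to\infty$. ∎

We fix such a $K$. All orbits below lie in $\Omega$.

### C.3. The balance between the layers

For $\sigma=\sigma_\star=h_k$, the ODE of [10] conserves $ka^2+\log(1-R^2)$. We show that noise increases the corresponding quantity

$$
I=ka^2+\log W .
$$

Put $G=\eta^2a^2R^2$.

**Lemma 7.** *There is a constant $L_0$ such that, for every fixed $\theta\in(0,1]$, the following hold when $R\ge\theta R_+$.*

1. *If $\gamma R^2\ge L_0$, then $J:=I-L_0\eta(1-X)^2$ satisfies $\Delta J\ge\alpha G$.*
2. *If $X\ge1/2$, then*
$$
\Delta I=G\Big\{k\alpha+O\Big(R^2+(1-X)^2+\frac1{\gamma R^2}\Big)+o(1)\Big\}.
$$

*Proof.* Here $\eta=o(R^2)$, so $P$ and $Q$ both equal $(1+o(1))R^2$. Put

$$
D=\eta^2a^2R^{2k-2}(1-X)^2\le G,\qquad g=bR-\beta P=pR-\beta V,\qquad \nu_*=\nu_WP/W-\nu_V .
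$$

By (10) and (19),

$$
G=O(\eta),\qquad p^2=O(D)+o(G),\qquad \beta V=O(G),\qquad |g|\le C\eta\min(1,aR).
$$

By (18),

$$
\nu_*=k\eta^2a^2\Big(\alpha_W\sum_{i=1}^{k-1}R^{2i}-\alpha_VR^{2k-2}\Big)+o(G)=O(G). \tag{20}
$$

We have the exact identities

$$
Z=1+2g+p^2+\beta^2V+\nu,\qquad \frac{W^+}W=1+\frac{\nu_*-2g-p^2-\beta^2V}{Z}.
$$

Replacing $\log(W^+/W)$ by the last numerator produces an error of at most $C\big(g^2+(|g|+G)\eta^2a^2\big)=O(D)+o(G)$. Therefore

$$
\Delta\log W=\nu_*-2g+O(D)+o(G).
$$

Using $P=Q+(1-Q)/m$, a direct calculation gives the cancellation

$$
ka\,\Delta a-Ag=\eta a\Big\{(k-1)\lambda(R-aP)-\frac{ka}m(1-Q^{k-1})\Big\}.
$$

By (17), $(A-1)g=o(G)$. Also $\eta\lambda a^2P=o(G)$ and $\eta a^2/m=G/(\gamma R^2)$. Thus

$$
\Delta I=\nu_*+2(k-1)\eta\lambda aR+k(\Delta a)^2+O\Big(D+\frac G{\gamma R^2}\Big)+o(G). \tag{21}
$$

By (10) and (12), $\mathcal E\le(1-X)^2+C/(\gamma R^2)+o(1)$. This controls $\alpha_V$ and $\alpha_W$ in (20).

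If $X\ge1/2$, then $a\ge aR\ge1/2$. By (16), the second and third terms of (21) are then $O(D)+o(G)$. This proves part 2.

In general those two terms are nonnegative. Since $k\ge3$, the term $i=1$ in (20) is not cancelled, and

$$
\Delta I\ge(k\alpha-o(1))G-CD-\frac{CG}{\gamma R^2}. \tag{22}
$$

To remove the term $CD$, we show that

$$
\Delta\big((1-X)^2\big)\le-cD/\eta+C_\theta\eta^2a^2. \tag{23}
$$

If $a\le1/2$, then $1-X\ge1/2$, and the error inside the braces of (14) is $O(\eta R^{1-k})=o(1)$. This gives (23). If $a\ge1/2$, then $\Gamma\asymp a^2R^{2k-2}$, and convexity gives

$$
(1-X^+)^2\le(1-\eta\Gamma)(1-X)^2+C\eta\Gamma\,(\eta R^{2-2k})^2 .
$$

Since $\eta R^{2-2k}\le C_\theta$, (23) follows again.

Finally, $\eta^3a^2=o(G)$. Hence (22) and (23) give part 1 for large $L_0$. ∎

## Appendix D. Proof of Section 5

We prove one lemma for each stage of the cycle: unlearning, learning, and the wait before learning restarts. Each applies to any orbit in $\Omega$, with $c_*$ small enough and $C_*$ large enough.

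**Lemma 8 (Unlearning).** *Suppose $\gamma R_+^2\ge C_*$ and $R_s\ge R_+$. Then the first time $s'>s$ with $R_{s'}<R_-$ is finite. Moreover, $R_{s'}\ge R_-/2$ and $a_{s'}\asymp a_+$.*

*Proof.* Choose $\theta_1$ with $2K(2\theta_1)^k\le1/2$. Let $\theta\le\theta_1$ be a constant to be fixed below, and take $C_*\ge L_0/\theta^2$.

While $R\ge\theta R_+$, Lemma 7 gives $\Delta J\ge\alpha G$. These increments are bounded away from zero along the orbit, because $a^+\ge\eta R^k$. Since $J\le ka^2\le Ca_+^2$, there is a first time $s_2>s$ with $R_{s_2}<\theta R_+$.

At some step $s_1\in[s,s_2)$ we have $R_{s_1}\ge\theta_1R_+>R_{s_1+1}$. There $R\le2\theta_1R_+$, so $X\le1/2$ and $F\ge R^{k-1}$. As $\Delta R<0$, (13) forces $a_{s_1}\ge4c_1a_+$, with $c_1>0$ independent of $\theta$. Since $W_{s_1}\ge1/2$,

$$
ka_{s_2}^2\ge J_{s_2}\ge J_{s_1}\ge ka_{s_1}^2-1 .
$$

Hence $a_{s_2}\ge2c_1a_+$.

Now fix $\theta$ so that $4(k+1)\theta^{k-2}\le\alpha c_1$. As long as $R_-\le R\le\theta R_+$ and $a\ge c_1a_+$, (13) gives $R^+\le(1-c\eta/R_+^2)R$. By (8), this stage lasts at most $CR_+^2\eta^{-1}\log(1/\eta)=o(1/\eta)$ steps.

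Since $a^+\ge(1-2\eta)a$, the weight $a$ loses only a factor $1-o(1)$ during this stage. The stage therefore ends with $R<R_-$. The lower bound on $R_{s'}$ follows from $\Delta R=o(\hat R)$. ∎

**Lemma 9 (Learning).** *There is $\kappa=\kappa(\zeta)\in(0,1/2)$ with the following property. Suppose*

$$
R_s\le R_+,\qquad \eta a_s\le\kappa\hat R_s^{k-2}. \tag{24}
$$

*Then the first time $t>s$ with $X_t\ge1-\zeta$ is finite, and*

$$
|1-X_t|\le\zeta,\qquad a_t\le a_s+C_\zeta,\qquad W_t\ge c_\zeta .
$$

*If $a_s\le\zeta$, then $R_t\ge0.97$. If $a_s\ge\kappa a_-/2$, $\gamma R_-^2\le1$ and $\gamma a_-^2\ge C_*$, then $t-s\le2m/\eta$.*

*Proof.* Note that $X_s\le\kappa$. Put $r=\zeta^2$, and let $s_1>s$ be the first time with $X\ge1-\zeta$ or $R\ge r$. We show by induction that, up to time $s_1$, the alignment increases and

$$
a\le a_s+2R/\zeta . \tag{25}
$$

Suppose this holds up to a time before $s_1$. Then (24) and $\eta=o(R_-^{k-3})$ give $\eta a\le2\kappa\hat R^{k-2}$. Moreover, $F\ge\zeta Y'(R)\ge\zeta\hat R^{k-1}$. For small $\kappa$, (13) yields

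$$
\Delta R\ge\tfrac12\zeta\eta aY'(R),\qquad \Delta a\le\eta Y(R)\le\eta RY'(R). \tag{26}
$$

If $a\ge R$, then $\Delta a\le2\Delta R/\zeta$. If $a<R$, then $a^+\le2R$. In both cases (25) persists. The time $s_1$ is finite by (26), because $Y'\ge\lambda$ and $a^+\ge\eta\lambda R$.

If $X_{s_1}\ge1-\zeta$, then $t=s_1$. The three bounds follow from (25), $R_t\le2r$ and $X^+\le X+o(1)$.

Otherwise, $r\le R_{s_1}\le2r$ and $X_{s_1}<1$. On $\Omega\cap\{R\ge r/2\}$ we have $a\le C_\zeta$. There, (13) and (16) form an Euler scheme with step $\eta$ and local error $o(\eta)$ for

$$
\dot R=ka(1-R^2)R^{k-1}(1-X),\qquad \dot a=R^k(1-X).
$$

Along this ODE, $X$ stays below one, $R$ and $a$ increase, and $a\le r^{-k}$. The quantity $1-X$ decays at rate at least $r^{2k}$, and $ka^2+\log(1-R^2)$ is conserved.

By the discrete Gronwall inequality, the orbit stays within $o(1)$ of this solution for $r^{-2k}\log(2/\zeta)/\eta$ steps. It therefore reaches $X\ge1-\zeta$ within that time, and

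$$
1-R_t^2=(1-R_{s_1}^2)\exp\{-k(a_t^2-a_{s_1}^2)\}+o(1). \tag{27}
$$

The three bounds follow in this case too.

If $a_s\le\zeta$, then $X_{s_1}\le a_{s_1}\le5\zeta$, so the second case applies. Since $a_t\ge X_t\ge0.99$, (27) gives

$$
1-R_t^2\le e^{-3(0.99^2-0.05^2)}+o(1)<1-0.97^2 .
$$

It remains to bound the time. Before $s_1$, we have $\lambda R+R^k(1-X)\ge\zeta R^2\hat R^{k-2}$. For small $\kappa$, this dominates the terms $O(\eta aR^2)$ that (11) contributes to $a\bar Y$. Since $\eta R_-^2\le1/m$, we get $\Delta a\ge-2\eta a/m$.

Hence $a\ge c_\zeta a_-$ for $m/\eta$ steps, or until $s_1$ if that comes first. During this time, (26) gives $\Delta R\ge c_\zeta\eta a_-\hat R^{k-1}$. Summing the time to reach $R_-$ and the successive doubling times of $R$ gives

$$
s_1-s\le\frac{C_\zeta}{\eta^2a_-^2}+C\log\frac1\eta=\frac{C_\zeta}{\gamma a_-^2}\,\frac m\eta+C\log\frac1\eta<\frac m\eta .
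$$

The remaining stage takes $O_\zeta(1/\eta)=o(m/\eta)$ steps. ∎

By (13), there is a constant $C_1\ge1$ such that

$$
R_-/2\le R\le R_-\ \text{ and }\ a\ge C_1a_-\quad\Longrightarrow\quad\Delta R<0. \tag{28}
$$

Since $\Delta R=o(\hat R)$, an orbit can cross the level $R_-$ upward only when $a<C_1a_-$.

**Lemma 10 (Waiting).** *Suppose $\gamma R_-^2\le c_*$ and $R_s\le R_-$. Then (24) holds at some time $s'\ge s$ with $a_{s'}\le C_1a_-$, and the state is unlearned on $[s,s']$. If $a_s\asymp a_+$, then $a_{s'}\ge\kappa a_-/2$ and*

$$
s'-s=(1+o(1))\,\frac m\eta\,\log\frac{a_+}{a_-}.
$$

*Proof.* Choose $L\ge2$ with $\kappa L^{k-2}\ge C_1$. Let $s'\ge s$ be the first time with $R\ge LR_-$ or $a\le\kappa a_-$. Up to this time, $R=o(R_+)$ and $X=o(1)$, so the state is unlearned by (12).

Before $s'$, (11) gives $m\bar Y=1+o(1)$. For small $c_*$, we also have

$$
mY(R)\le2L^k\gamma R_-^2\,a_-\le\kappa a_-/2 .
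$$

Consequently,

$$
-(1+o(1))\,a\le\frac m\eta\,\Delta a\le-(1-o(1))\big(a-\kappa a_-/2\big). \tag{29}
$$

Thus $a$ decreases and $s'$ is finite.

If $a_{s'}\le\kappa a_-$, then (24) holds. Otherwise the orbit has crossed $R_-$ upward, so $a_{s'}\le C_1a_-$ by (28). Then (24) holds by the choice of $L$.

If $a_s\asymp a_+$, then $s'>s$ and $\kappa a_-/2\le a_{s'}\le C_1a_-$. The two sides of (29) give the asserted duration, because $a_+/a_-\to\infty$. ∎

**Proof of Theorem 2.** Lemmas 5 and 6 give $A,Z>0$ at all times.

*Case 2.* Lemmas 10 and 9, applied from time zero, give a time $t_1$ with

$$
|1-X|\le\zeta,\qquad a\le C_1a_-+C_\zeta=o(a_+).
$$

At this time $R/R_+\to\infty$. Since $a_+^2/m=1/(\gamma R_+^2)\le1$, (12) gives $\mathcal E\le\zeta^2+o(1)<\zeta$.

Lemma 8 now gives $t_1'$ with $R<R_-$ and $a\asymp a_+$. There $X=o(1)$, so $\mathcal E\ge1-o(1)$. Lemma 10 applies again at $t_1'$, and induction gives all the times. If $a_-\le c_*\le\zeta/C_1$, Lemma 9 gives $R_{t_j}\ge0.97$.

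*Case 1.* Since $R_-\le R_+$, Lemmas 10 and 9 again give a time with $|1-X|\le\zeta$. By (9),

$$
a^2\le2m=2\gamma R_+^2a_+^2\le2c_*a_+^2 .
$$

Put $\epsilon=\eta R^{2-2k}$. Whenever $X\ge1/2$, we have $\epsilon=(a/(Xa_+))^{2-2/k}\le Cc_*^{1-1/k}$, and in particular $R\ge R_+$. By (14),

$$
|1-X^+|\le(1-\eta\Gamma)|1-X|+C\eta\Gamma\epsilon. \tag{30}
$$

For small $c_*$, the inequality $|1-X|\le\zeta$ therefore persists forever.

Let $r=\liminf R_t$ and $\epsilon_\infty=\eta r^{2-2k}$. Since $\Gamma\ge cR_+^{2k}$, (30) gives $\limsup|1-X_t|\le C\epsilon_\infty$. By (11),

$$
a^2\bar Y=X^2+(1+o(1))\,a^2/m+O(\epsilon),
$$

and $\lambda+\lambda aR=O(\epsilon)$. Thus, at all large times,

$$
\frac{a\,\Delta a}{\eta}\le C\epsilon_\infty-\frac{a^2}{2m},\qquad \mathcal E\le C\epsilon_\infty+\frac{2a^2}m .
$$

As $a\ge1/2$ and $\Delta a\le2\eta$, the first inequality gives $\limsup a_t^2\le Cm\epsilon_\infty$. On the other hand, $\limsup a_t^2\ge r^{-2k}/4$. Hence $r^2\ge c/\gamma$, and

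$$
\limsup_{t\to\infty}\mathcal E_t\le C\epsilon_\infty\le C\gamma^k/m\le Cc_*^{k-1}<\zeta .
$$

*Case 3.* If $c_*\le\kappa$, then (24) holds at time zero. As in case 2, Lemmas 9 and 8 give $t_1$, $t_1'$ and the claim on $R_{t_1}$. For any constant $c_2\in(0,1)$, the state at $t_1'$ lies in

$$
\mathcal T=\Omega\cap\{R<R_-,\ a\ge C_1a_-,\ aR\ge c_2a_-R_-\}.
$$

All states in $\mathcal T$ are unlearned, so it suffices to show that $\mathcal T$ is invariant. On $\mathcal T$ we have $F\ge\lambda$, and (11) gives $\bar Y\le\eta R_-^2(2/C_*+o(1))$.

The condition $R<R_-$ is preserved by (28). In one step, $a$ and $R$ each lose at most a factor $1-o(1)$. We therefore need only check the other two conditions within a factor two of their boundaries.

Suppose $aR\le2c_2a_-R_-=2c_2\lambda/\eta$. By (8), $a\ge a_-\ge R_-$. For small $c_2$,

$$
\frac{\Delta R}R\ge\eta^2a^2\Big(\frac1{4c_2}-C\Big)\ge\eta^2R_-^2,\qquad \frac{\Delta a}a\ge-\eta\bar Y\ge-\frac12\eta^2R_-^2 .
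$$

Hence $aR$ does not decrease.

Suppose $a\le2C_1a_-$. Then $R\ge c_2R_-/(2C_1)$, and for large $C_*$,

$$
\frac{\Delta a}\eta\ge\lambda R-a\bar Y\ge R_-^k\Big(\frac{c_2}{2C_1}-\frac{4C_1}{C_*}-o(1)\Big)>0 .
$$

Thus $\mathcal T$ is invariant. ∎

**Proof of Corollary 3.** The set $\mathcal K=\Omega\cap\{R\le R_-,\ a\ge\bar a\}$ is compact and contains the initial state. On $\mathcal K$ we have $\mathcal E>1-\zeta$ and $R<\zeta$.

By Lemmas 10, 9 and 8, every orbit from $\mathcal K$ passes through $\{\mathcal E<\zeta\}$ and then returns to $\mathcal K$. By Lemmas 6 and 8, all inequalities defining $\mathcal K$ are strict at the return.

The risk and the map (3) are jointly continuous in the state and in $(\sigma,\sigma_\star)$ wherever $A,Z>0$. Each such finite excursion therefore persists for nearby initial states and nearby $(\sigma,\sigma_\star)$. A finite subcover of $\mathcal K$ gives one neighborhood of $(\sigma,\sigma_\star)$ that works for all of $\mathcal K$, and the excursions can then be iterated.

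Smooth cutoffs of a polynomial of degree $k$ converge to it in $\|\cdot\|_*$. This gives the last assertion. ∎

**Proof of Theorem 4.** Let $t^\dagger$ be the first time after $t_j$ with $R<MR_+$, where $M=M(\zeta)$ is large. Before $t^\dagger$, (30) holds with $\epsilon\le M^{2-2k}$. Hence $|1-X|\le\zeta$ on $[t_j,t^\dagger]$. On this interval, (12) gives

$$
\mathcal E\le\zeta^2+C/C_*+o(1)\le\zeta .
$$

Also $aR\ge1/2$ there, so Lemma 7 gives $\Delta J\ge\alpha\eta^2/4$ and $\Delta I=O(\eta)$.

Let $t^0\ge t_j$ be the first time with $J\ge4k\zeta^{-k}$. Since $J_{t^\dagger}\ge c_\zeta a_+^2$, we have $t^0\le t^\dagger$. Lemma 9 gives $-C_\zeta\le J_{t_j}\le C_\zeta(1+a_-^2)$. Therefore

$$
t^0-t_j\le C_\zeta\eta^{-2},\qquad I_{t^0}\le C_\zeta(1+a_-^2).
$$

On $[t^0,t^\dagger]$, the inequality $ka^2\ge J$ gives $R^2\le\zeta$. Thus

$$
I=kR^{-2k}(1+O(\zeta)),\qquad G=\eta^2R^{2-2k}(1+O(\zeta)).
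$$

For $C_*\ge1/\zeta$, part 2 of Lemma 7 now yields

$$
\Delta\big((I/k)^{1/k}\big)=(1+O(\zeta))\,\frac{\alpha\eta^2}{k}.
$$

Summation proves (6) on $[t^0,t^\dagger]$. On $[t_j,t^0)$, the bounds $J\le C_\zeta$ and $X\ge1/2$ give $R^{-2}\le C_\zeta$, so (6) holds there too.

We have $R_{t^\dagger}=(1+o(1))MR_+$ and $1+a_-^{2/k}=o(R_+^{-2})$. For small $\zeta$, (6) therefore gives

$$
t^\dagger-t_j\asymp\eta^{-2}R_+^{-2}=\eta^{-2-1/(k-1)}.
$$

Let $\theta$ be as in Lemma 8. From $t^\dagger$ until $R<\theta R_+$, we have $ka^2\ge J\ge c_\zeta a_+^2$, and so $\Delta J\ge c_\zeta\eta^2a_+^2R_+^2$. As $J\le Ca_+^2$, this takes $O_\zeta(\eta^{-2}R_+^{-2})$ steps. The final stage in Lemma 8 takes $o(1/\eta)$ steps. This proves the estimate for $t_j'-t_j$.

For (7), split the cycle into its three stages. Unlearning takes $O_\zeta(\eta^{-2}R_+^{-2})=O_\zeta(m/\eta)$ steps. By Lemma 9, learning takes at most $2m/\eta$ steps. By Lemma 10, the wait takes $(1+o(1))(m/\eta)\log(a_+/a_-)$ steps, all of them unlearned. Since

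$$
\frac m\eta=\frac{m^2}\gamma,\qquad \frac{a_+}{a_-}=\Big(\frac\eta{\lambda^2}\Big)^{(k-2)/(2k-2)}\to\infty,
$$

the wait dominates, and both remaining claims follow. ∎
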